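\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\vpa}{\mathtt{vpa}}
\newcommand{\lpa}{\mathtt{lpa}}
\newcommand{\PP}{\mathtt{P}}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathbb D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Causal Compatibility with Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fraser's hierarchy of causal compatibility tests approximates a distribution by functional causal models whose latent variables are uniform on finite sets. This paper asks when the approximation becomes \textit{exact}. For the Triangle structure with fixed visible cardinalities, we prove that no algorithm decides whether a compatible distribution can be generated from finitely many fair coins, although compatibility itself is decidable. In fact, every recursively enumerable set of dyadic numbers in $[0,1]$ is the set of coin-generated points on some line segment of compatible distributions. The difficulty disappears in the presence of noise. For every causal structure, and every distribution with strictly positive causal parameters, we prove that exact generation by large uniform latent variables is equivalent to an explicit list of divisibility conditions. This determines the asymptotic size of each level of the hierarchy, and its exact rate of convergence at every such distribution.
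\end{abstract}

\section{Introduction}

A causal explanation of a probability distribution has two ingredients: mechanisms by which variables respond to their causes, and a supply of randomness. The \textit{causal compatibility problem} asks whether a distribution has an explanation in which the mechanisms follow a given graph and the randomness enters through independent latent variables. When the visible variables are finite, the latent variables can be taken to have bounded cardinality~\cite{RGW,Fraser}, so quantifier elimination over the reals decides the problem. It is also solved in the limit by the inflation hierarchy~\cite{NW}. In both approaches, the latent probabilities are arbitrary real numbers.

Fraser~\cite{Fraser} proposed a solution in which the randomness is as simple as possible. Each latent variable is a fair die with $K$ faces, each mechanism is deterministic, and probabilities are found by counting possible worlds. The finitely many distributions obtained in this way are called \textit{uniformly induced}. Fraser proved that they come within distance $O(1/K)$ of every compatible distribution, which gives a convergent hierarchy of tests. The randomness needed to approximate network distributions has more recently been studied in~\cite{UZAS}.

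These results do not say which distributions the hierarchy actually reaches. For the Bell structure, the compatible conditional distributions form a polytope with integer vertices, so every rational compatible distribution is eventually reached. When latent variables overlap, work in other subjects suggests two opposite answers. On one hand, multilinear problems such as nonnegative matrix factorization can require irrational solutions~\cite{CKMSW} and can encode arbitrary bounded polynomial systems~\cite{Shitov}. On the other hand, large combinatorial objects can often be made to have exactly prescribed statistics. This is known for iterated sumsets~\cite{Khovanskii}, which correspond to a single latent variable, for subgraph counts near those of a random graph~\cite{JS,SSZ}, and for counts of subgraphs on at most three vertices in the interior of their feasible region~\cite{Schein}.

This paper shows that both behaviors occur in causal models, and establishes three results. First, consider dice whose numbers of faces are powers of two, so that each latent variable is a finite string of fair coins. For the Triangle structure, the set of points reached on a line segment of compatible distributions can be any recursively enumerable set of dyadic numbers in $[0,1]$ (Theorem~\ref{thm:coins}). The problem is therefore undecidable even when the graph and the visible cardinalities are fixed. On a structure with nine visible variables, the same holds for strictly positive distributions (Theorem~\ref{thm:positive}). Second, for every causal structure, we characterize the uniformly induced distributions among those with strictly positive mechanisms. Once the dice are large enough, the only obstruction is divisibility of the identifiable kernels (Theorem~\ref{thm:div}). Third, we deduce the size of the hierarchy and its rate of convergence (Theorems~\ref{thm:count} and~\ref{thm:rate}). For the binary Triangle, level $K$ contains asymptotically a constant times $K^{18}$ distributions, and the error at interior points has order $K^{-2}$, where the previous bound was $K^{-1}$.

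The undecidable instances have very large visible cardinalities, which we have not tried to reduce. For dice of unrestricted size, we show that the problem is equivalent to Hilbert's tenth problem over $\Q$ when the visible cardinalities are part of the input (Theorem~\ref{thm:dice}). That problem was recently given a negative solution~\cite{OpenAI,Sun}, on which none of our proofs depend.

Section~\ref{sec:review} reviews uniform causal models and their identifiable parameters. Section~\ref{sec:undecidable} begins with a small example and builds up to the undecidability theorems. Section~\ref{sec:noisy} states the divisibility criterion and derives its consequences. Section~\ref{sec:conclusion} closes with open questions, and Appendix~\ref{app:proof} proves the criterion.

\section{A Review of Uniform Causal Models}
\label{sec:review}

\subsection{Causal Models and Possible Worlds}

A \term{causal structure} $\G$ is a directed acyclic graph on $n$ visible variables $\V$ and $L$ latent variables $\mathcal L$. We use the standard form in which latent variables have no parents and every visible variable has a latent parent~\cite{Evans16,Fraser}. For $S\subseteq\V$, we write $\vpa(S)$ and $\lpa(S)$ for the sets of visible and latent parents of members of $S$. Each $v\in\V$ has a finite sample space $\Omega_v=\{0,1,\ldots\}$ with at least two elements, and $\Omega_S=\prod_{v\in S}\Omega_v$. The point distribution at $x$ is $[x]$, and $\Delta$ denotes the $\ell_1$ distance between distributions.

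\begin{definition}
A \term{causal model} consists of a finite distribution $\PP_\ell$ for each $\ell\in\mathcal L$ and a conditional distribution $p_v$ for each $v\in\V$ given its parents. Its \term{kernels} are
\begin{equation}
Q[S](x)=\sum_{\lambda}\prod_{\ell\in\mathcal L}\PP_\ell(\lambda_\ell)\prod_{v\in S}p_v(x_v\mid x_{\vpa(v)},\lambda_{\lpa(v)}),\qquad S\subseteq\V .
\label{eq:kernel}
\end{equation}
The model generates $\PP=Q[\V]$, which is then called \term{compatible} with $\G$. The model is \term{functional} if every $p_v$ is deterministic. It is \term{$\eta$-noisy} if every value of every $p_v$ is at least $\eta$. A distribution is \term{noisy} if it has an $\eta$-noisy model for some $\eta>0$.
\end{definition}

We discard latent values of probability zero. In a functional model, each joint value $\lambda$ of the latent variables is a \term{possible world}, and the event observed in it lies in the support of $\PP$. As in~\cite{Fraser}, we will learn about a model by comparing worlds that share some of their latent values.

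\begin{definition}
A functional model is \term{uniform}, with cardinalities $k=(k_\ell)_{\ell\in\mathcal L}$, if each $\PP_\ell$ is uniform on $k_\ell$ values. The set of distributions generated by such models is $\U^{(k)}$. We put $K=\min_\ell k_\ell$, and write $\U^{(K)}$ when all $k_\ell$ are equal. A distribution is \term{uniformly induced} if it lies in some $\U^{(k)}$. It is \term{coin-induced} if, in addition, every $k_\ell$ can be taken to be a power of two.
\end{definition}

Let $\D=\Z[1/2]$ be the ring of \term{dyadic} numbers. For a ring $A$ with $\D\subseteq A\subseteq\R$, an \term{$A$-model} is a functional model whose latent probabilities lie in $A$. Private randomness can be absorbed into a latent parent, so a distribution is compatible if and only if it has an $\R$-model. By splitting latent values into equally likely copies, it is uniformly induced if and only if it has a $\Q$-model, and coin-induced if and only if it has a $\D$-model.

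\subsection{Identifiable Parameters}
\label{sec:parameters}

The material of this subsection is needed only in Section~\ref{sec:noisy}. Call two visible variables \term{adjacent} if they share a latent parent. Connectedness and components of subsets of $\V$ refer to this relation. The \term{head} of $S$ is $H(S)=S\setminus\vpa(S)$. Equation~\eqref{eq:kernel} gives
\begin{equation}
Q[S]=\prod_{C\text{ a component of }S}Q[C],\qquad
\sum_{x_h}Q[S]=Q[S\setminus\{h\}]\quad\text{for }h\in H(S).
\label{eq:rules}
\end{equation}

\begin{definition}
A set is \term{reachable} if it is obtained from $\V$ by repeatedly passing to a component or deleting a member of the head. It is \term{intrinsic} if it is also nonempty and connected. An \term{index} is a pair $(S,y)$ with $S$ intrinsic, $y\in\Omega_{S\cup\vpa(S)}$, and $y_h\ne0$ for all $h\in H(S)$. The \term{parameter vector} $\theta$ of a model has coordinates $\theta_{S,y}=Q[S](y)$.
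\end{definition}

An intrinsic set $S$ contributes $d_S=|\Omega_{\vpa(S)}|\prod_{h\in H(S)}(|\Omega_h|-1)$ coordinates, and we put $d=\sum_S d_S$. These are the nested Markov parameters of Evans and Richardson~\cite{ER}, whose identifiability goes back to Tian and Pearl~\cite{TP}. We include a short proof of the facts we use.

\begin{lemma}[See~\cite{TP,ER}]
\label{lem:param}
For reachable $S$, each value of $Q[S]$ is a fixed polynomial in the $\theta_{S',y}$ with $S'\subseteq S$. In particular, $\PP=\Phi(\theta)$ for a polynomial map $\Phi$. Conversely, there is a rational map $\Psi$ over $\Q$, with no poles at strictly positive distributions, such that $\theta=\Psi(\PP)$ whenever $\PP>0$.
\end{lemma}

\begin{proof}
For the first claim, use induction on $|S|$. If $S$ is disconnected, apply the first rule in~\eqref{eq:rules}. If $S$ is intrinsic and $x_h=0$ for some $h\in H(S)$, the second rule expresses $Q[S](x)$ through $Q[S\setminus\{h\}]$ and values of $Q[S]$ with fewer zeros in the head.

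For the converse, note that $Q[S]\ge\PP>0$ for all $S$. Suppose $Q[S]$ is known and $C$ is a component of $S$. Order $S$ topologically as $v_1,v_2,\ldots$, and let $S_i=\{v_1,\ldots,v_i\}$. Each $Q[S_i]$ is found by summation and equals $Q[S_i\cap C]\,Q[S_i\setminus C]$. Hence $Q[C]=\prod_{v_i\in C}Q[S_i]/Q[S_{i-1}]$. Starting from $Q[\V]=\PP$, this formula and summation give every reachable kernel.
\end{proof}

Let $\Theta\subseteq\R^d$ be the set of parameter vectors of all models, and $\Theta^+$ that of the noisy models. The vector $\theta$ is affine in each $\PP_\ell$. By Carath\'eodory's theorem, applied as in~\cite{RGW}, each $\PP_\ell$ can in turn be replaced by a distribution on at most $d+1$ of its values without changing $\theta$ or the $p_v$. Thus $\Theta$ is compact, and $\Theta^+$ is semialgebraic with closure $\Theta$. It follows that $\Theta\setminus\Theta^+$ has dimension less than $d$~\cite[Prop.~2.8.13]{BCR}, and so has volume zero.

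\section{An Undecidable Compatibility Problem}
\label{sec:undecidable}

The \term{Triangle structure} has visible variables $a,b,c$ and latent variables $\mu,\nu,\rho$. The parents of $a$ are $\mu,\rho$, those of $b$ are $\mu,\nu$, and those of $c$ are $\nu,\rho$.

\subsection{A Simple Example Distribution}

The following distribution is dyadic and compatible with the Triangle, but it is not uniformly induced:
\begin{equation}
\PP=\tfrac58[000]+\tfrac18\big([011]+[101]+[110]\big).
\label{eq:example}
\end{equation}
The proof uses the rigidity of parity constraints in the Triangle; see~\cite{Boreiri}.

\begin{proof}
Take a functional model and write the outputs $0,1$ as signs $+1,-1$, so that $abc=1$ in every world. Fix a value $\lambda_\rho^0$, and put $X(\lambda_\mu)=a(\lambda_\mu,\lambda_\rho^0)$ and $Y(\lambda_\nu)=c(\lambda_\nu,\lambda_\rho^0)$. Then $b=XY$, so $aX=cY$ in every world. The left side does not depend on $\lambda_\nu$ and the right side does not depend on $\lambda_\mu$. Both are therefore a function $Z(\lambda_\rho)$, and $a=XZ$, $c=YZ$. The means $x,y,z$ of these independent signs satisfy $xy=yz=zx=1/2$. Hence $x^2=1/2$, which is impossible in a $\Q$-model. Conversely, three independent signs of mean $1/\sqrt2$ generate~\eqref{eq:example}.
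\end{proof}

\subsection{Hiding Equations in the Triangle Structure}

In the example, the support forces the latent variables to carry certain data, while the probabilities reveal only bilinear functions of the distributions of those data. We now obtain the same effect for prescribed bilinear functions. Announced labels play the role of measurement settings, as in Fritz~\cite{Fritz}. The data are hidden by secret sharing and cancelling pads, which are devices from zero-knowledge proofs and randomized encodings~\cite{BGKW,AIK}.

\begin{lemma}
\label{lem:hide}
Let functions $g_{ij}:\F_2^h\times\F_2\to\{0,1\}$ be given for $i\in\{1,2\}$ and $1\le j\le J$. One can compute an affine map $\gamma\mapsto\PP^\gamma$, with dyadic coefficients, from $[0,1]^{2\times J}$ to distributions of three finite variables, with the following property. For every ring $\D\subseteq A\subseteq\R$, the distribution $\PP^\gamma$ has an $A$-model in the Triangle if and only if there are $A$-valued distributions $p_1,p_2$ on $\F_2^h$ and $q_1,\ldots,q_J$ on $\F_2$ such that
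\begin{equation}
\sum_{\xi,\zeta}p_i(\xi)\,q_j(\zeta)\,g_{ij}(\xi,\zeta)=\gamma_{ij}\qquad\text{for all }i,j.
\label{eq:bilinear}
\end{equation}
\end{lemma}

\begin{proof}
\textit{Encoding.} Put $M=3^{h+1}$. Let $X$ be a string of $h$ triples of bits, called shares, followed by pad bits $w_\kappa$ for $\kappa\in\Z/M\Z$. Let $Y$ be a single triple of shares. Summing each triple modulo two gives $\xi(X)\in\F_2^h$ and $\zeta(Y)\in\F_2$. Use $\kappa$ to number the $M$ ways of selecting one share from each of the $h+1$ triples. The \term{window} $X|_\kappa$ consists of the selected shares of $X$ and the pads $w_\kappa,w_{\kappa+1}$. The window $Y|_\kappa$ is the selected share of $Y$.

Write $g_{ij}$ as a multilinear polynomial over $\F_2$ and expand $g_{ij}(\xi(X),\zeta(Y))$. Each monomial contains at most one share from each triple, so it can be assigned to one $\kappa$ that selects all its shares. Let $g_{ij}^\kappa$ be $w_\kappa+w_{\kappa+1}$ plus the monomials assigned to $\kappa$. The pads cancel in pairs, so for all strings $X,Y$,
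\begin{equation}
\sum_\kappa g_{ij}^\kappa(X|_\kappa,Y|_\kappa)=g_{ij}(\xi(X),\zeta(Y))\pmod 2.
\label{eq:shares}
\end{equation}

\textit{The intended model.} Each latent variable draws a label. The label of $\mu$ is either a \term{data label} $i\in\{1,2\}$ or a \term{query} naming a position of $Y$. The label of $\nu$ is either a data label $j\in\{1,\ldots,J\}$ or a query naming a position of $X$. The label of $\rho$ is some $\kappa$. Fix label distributions in which every probability is a power of $1/2$, for instance $2^{-1},2^{-2},\ldots,2^{-r},2^{-r}$.

With data label $i$, the variable $\mu$ also draws $\xi$ from $p_i$ and then a uniformly random $X$ with $\xi(X)=\xi$. With data label $j$, the variable $\nu$ draws $\zeta$ from $q_j$ and then a uniformly random $Y$ with $\zeta(Y)=\zeta$. Each visible variable reports the labels of its two parents. In addition:
\begin{itemize}
\item if $\mu$ has a data label, $a$ reports $X|_\kappa$;
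\item if $\nu$ has a data label, $c$ reports $Y|_\kappa$;
\item if exactly one of $\mu,\nu$ has a data label, $b$ reports the queried bit;
\item if both do, $b$ reports the list $\big(g_{ij}^{\kappa'}(X|_{\kappa'},Y|_{\kappa'})\big)_{\kappa'}$ of length $M$.
\end{itemize}

\textit{The distribution.} Condition on the labels. If at most one is a data label, the reports contain at most two shares of any triple. Their distribution is then dyadic and does not depend on the $p_i$ or $q_j$.

Suppose instead that the labels are $(i,j,\kappa)$. The two windows are jointly uniform and independent of $(\xi,\zeta)$. Given all shares and $w_\kappa,w_{\kappa+1}$, the other $M-2$ pads make the list uniform subject to two conditions: its entry $\kappa$ is $g_{ij}^\kappa(X|_\kappa,Y|_\kappa)$, and its sum is $g_{ij}(\xi,\zeta)$. The reports can therefore be sampled by drawing uniform windows, an independent bit with mean equal to the left side of~\eqref{eq:bilinear}, and a uniform list having the required entry $\kappa$ and that bit as its sum.

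For arbitrary $\gamma$, define $\PP^\gamma$ by this description, giving the bit mean $\gamma_{ij}$. The map $\gamma\mapsto\PP^\gamma$ is affine with dyadic coefficients. Any $A$-valued solution of~\eqref{eq:bilinear} makes the intended model an $A$-model of $\PP^\gamma$.

\textit{Arbitrary models.} Now take any $A$-model of $\PP^\gamma$. In every world, $a(\lambda_\mu,\lambda_\rho)$ and $b(\lambda_\mu,\lambda_\nu)$ report the same label for $\mu$. That label is thus a function of $\lambda_\mu$ alone. The same holds for $\nu$ and $\rho$, and every label occurs.

For each position $s$ of $X$, fix a value $\lambda_\nu^s$ that queries $s$. For $\lambda_\mu$ with a data label, define the string $X(\lambda_\mu)$ by taking its bit $s$ from the report $b(\lambda_\mu,\lambda_\nu^s)$. If $\lambda_\rho$ has label $\kappa$, the worlds $(\lambda_\mu,\lambda_\nu^s,\lambda_\rho)$, for $s$ in the window, show that $a(\lambda_\mu,\lambda_\rho)$ reports $X(\lambda_\mu)|_\kappa$. Define $Y(\lambda_\nu)$ in the same way, so that $c(\lambda_\nu,\lambda_\rho)$ reports $Y(\lambda_\nu)|_\kappa$.

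Let $\lambda_\mu,\lambda_\nu$ have data labels $i,j$. The list reported by $b$ does not depend on $\lambda_\rho$. Choosing $\lambda_\rho$ with label $\kappa$ shows that its entry $\kappa$ is $g^\kappa_{ij}(X(\lambda_\mu)|_\kappa,Y(\lambda_\nu)|_\kappa)$. By~\eqref{eq:shares}, its sum is $g_{ij}(\xi(X(\lambda_\mu)),\zeta(Y(\lambda_\nu)))$. Let $p_i$ be the distribution of $\xi(X(\lambda_\mu))$ given label $i$, and $q_j$ that of $\zeta(Y(\lambda_\nu))$ given label $j$. They are $A$-valued because the label probabilities are units of $\D$. Since $\mu$ and $\nu$ are independent, they satisfy~\eqref{eq:bilinear}.
\end{proof}

The next lemma passes from bilinear systems to arbitrary polynomial equations, and also guarantees compatibility.

\begin{lemma}
\label{lem:universal}
Given $F\in\Z[z,\mathbf r,\mathbf u]$, one can compute dyadic distributions $\PP_0,\PP_1$ such that, for every $z\in[0,1]$, the distribution $\PP_z=(1-z)\PP_0+z\PP_1$ has the following properties.
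\begin{enumerate}
\item It is compatible with the Triangle.
\item For $A=\D$ and for $A=\Q$, it has an $A$-model if and only if $z\in A$ and $F(z,\mathbf r,\mathbf u)=0$ for some $\mathbf r$ with entries in $\Q$ and $\mathbf u$ with entries in $A\cap[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Bounding the unknowns.} Consider the integer polynomial
\[
G=\Big(e^{1+\deg F}\,F\big(z,(2\mathbf r'-\mathbf 1)/e,\mathbf u\big)\Big)^2+\big(e-e'-(1-2s^2)^2\big)^2,
\]
whose unknowns $\mathbf r',\mathbf u,e,e',s$ range over $[0,1]$. For every $z$ it has a real zero, with $e=e'=0$ and $s=1/\sqrt2$. A zero over $A\subseteq\Q$ has $e>0$, and so gives a zero of $F$ of the stated kind. Conversely, given such a zero of $F$, let $e$ be a common denominator of $\mathbf r$ divided by a large power of two. Then $e$ and the entries of $\mathbf r'=(\mathbf 1+e\mathbf r)/2$ lie in $\D\cap[0,1]$. A dyadic $s$ close enough to $1/\sqrt2$, with $e'=e-(1-2s^2)^2$, completes a zero of $G$. It therefore suffices to arrange that, for every ring $\D\subseteq A\subseteq\R$, the distribution $\PP_z$ has an $A$-model exactly when $z\in A$ and $G$ has a zero over $A\cap[0,1]$.

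\textit{Elementary equations.} Write $G=G^+-G^-$, where each part is a sum of at most $2^m$ monomials with coefficient one, repetitions allowed. Starting from the unknowns and the constants $0,1,2^{-m},z$, compute $2^{-m}G^\pm$ by forming the scaled monomials and adding them. Give each constant and each intermediate result a new unknown. All these values lie in $[0,1]$. Equate the two final results through a multiplication by $1$. This gives an equivalent system in unknowns $u_1,\ldots,u_N\in A\cap[0,1]$, with equations
\[
u_\alpha=\sigma,\qquad u_\alpha u_\beta=u_\delta,\qquad u_\alpha+u_\beta=u_\delta\qquad(\alpha\ne\delta),
\]
where $\sigma\in\{0,1,2^{-m},z\}$. Add unused unknowns until $N=2^{h-1}\ge4$.

\textit{Bilinear equations.} Identify $\F_2^h$ with $\{1,\ldots,N\}\times\{0,1\}$. For each $\alpha$, use one value of $j$ in~\eqref{eq:bilinear} to require $p_i(\alpha,0)+p_i(\alpha,1)=1/N$ for both $i$. Then $p_1$ and $p_2$ are described by the numbers $u_\alpha=Np_1(\alpha,1)$ and $u'_\alpha=Np_2(\alpha,1)$, which range over $A\cap[0,1]$.

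For any further $j$, put $t=q_j(1)$. Multiplied by $N$, the left side of~\eqref{eq:bilinear} for $i=1$ has one term for each $\alpha$. By the choice of $g_{1j}$, that term can be any of $0$, $u_\alpha$, $1-u_\alpha$, $t$, $1-t$, $u_\alpha t$. The same holds for $i=2$ with $u'$. We use a new $j$ for each constraint $u_\beta=u'_\beta$ and for each elementary equation, as follows.
\[
\begin{array}{l|l|l}
\text{constraint}&i=1&i=2\\\hline
u_\beta=u'_\beta&u_\beta+(1-t)=1&u'_\beta+(1-t)=1\\
u_\alpha=\sigma&u_\alpha=\sigma&0=0\\
u_\alpha u_\beta=u_\delta&u_\alpha t+(1-u_\delta)=1&u'_\beta+(1-t)=1\\
u_\alpha+u_\beta=u_\delta&u_\alpha+t+(1-u_\delta)=1&u'_\beta+(1-t)=1
\end{array}
\]
The resulting system has an $A$-valued solution exactly when the elementary system does. Its right sides $\gamma(z)$ lie in $[0,1]$ and are affine in $z$ with dyadic coefficients. Take $\PP_z=\PP^{\gamma(z)}$ from Lemma~\ref{lem:hide}.
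\end{proof}

\subsection{Bounded Dyadic Numbers}

Polynomial equations over $\D$ are classically known to be undecidable. This cannot be applied directly, because the dyadic unknowns of Lemma~\ref{lem:universal} are probabilities and hence bounded. We need bounded witnesses for the fact that an arbitrarily large rational number is dyadic. They will come from an ellipse, using congruences like those for the Pell equation in~\cite{Davis}.

\begin{lemma}
\label{lem:ellipse}
A rational number $r$ is dyadic if and only if there are $x,y,x',y',p,q,s,s'\in\D\cap[-4,4]$ such that
\[
x^2+7y^2=x'^2+7y'^2=1,\qquad x=3p,\qquad x'=qx-\tfrac34,\qquad ry=s,\qquad ry'=s'.
\]
\end{lemma}

\begin{proof}
Let $\pi=(1+\sqrt{-7})/2$. The ring $\Z[\pi]$ has unique factorization, its units are $\pm1$, and $2=\pi\bar\pi$ is a prime factorization. The units of $\D[\sqrt{-7}]=\Z[\pi][1/2]$ are therefore $\pm\pi^i\bar\pi^j$. Those of norm one are $\pm\omega^i$, where
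\[
\omega=\pi/\bar\pi=(-3+\sqrt{-7})/4.
\]
Writing $\omega^i=x_i+y_i\sqrt{-7}$, the dyadic points of $x^2+7y^2=1$ are $\pm(x_i,y_i)$ for $i\in\Z$. Divisibility below is in $\D$. Since $\omega^{2i}+1=2x_i\omega^i$, we have
\begin{equation}
x_{j+2im}\equiv(-1)^m x_j\pmod{x_i}\qquad(i,j,m\in\Z).
\label{eq:pell}
\end{equation}
Taking $i=1$ shows that $3\mid x_j$ exactly when $j$ is odd. Taking $j=i$ shows that $x_i$ divides $x_{im}$ for all odd $m$.

Suppose the equations hold, with $(x,y)=\pm(x_i,y_i)$ and $(x',y')=\pm(x_j,y_j)$. Both $x$ and $x'$ are divisible by $3$, so $i$, $j$ and $g=\gcd(i,j)$ are odd. Then $x_g$ divides $x$ and $x'$, and hence divides $3$. As also $3\mid x_g$ and $|x_g|\le1$, we get $x_g=\pm3/2^e$ with $e\ge2$. Thus
\[
7(2^ey_g)^2=(2^e-3)(2^e+3).
\]
The dyadic number $2^ey_g$ must be an integer. The two factors on the right are positive and coprime, so one of them is a square. The second is $3$ modulo $4$, and the first is $5$ modulo $8$ if $e\ge3$. Therefore $e=2$ and $y_g=\pm1/4$.

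By the identity $y_{m\pm m'}=y_mx_{m'}\pm x_my_{m'}$, the integers $m$ with $y_m\in y\D+y'\D$ form a group. It contains $i$ and $j$, and so contains $g$. Hence $r/4\in s\D+s'\D$, and $r$ is dyadic.

Conversely, let $r$ be dyadic. The number $\omega$ is not an algebraic integer, so it is not a root of unity. Its powers along any arithmetic progression are therefore dense in the unit circle. Choose an odd $i$ with $|x_i|\ge1/2$ and $|ry_i|\le1$. Then choose $j\equiv1\pmod{4i}$ with $|ry_j|\le1$. By~\eqref{eq:pell}, the number $q=(x_j-x_1)/x_i$ is dyadic, and $|q|\le4$. The points $(x_i,y_i)$ and $(x_j,y_j)$ give the required solution.
\end{proof}

\subsection{Coins and Dice}

On any line segment with dyadic endpoints, the coin-induced points can be listed by enumerating uniform models. The next theorem shows that every listable set of dyadic points occurs.

\begin{theorem}
\label{thm:coins}
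For every recursively enumerable set $W\subseteq\D\cap[0,1]$, there are dyadic distributions $\PP_0,\PP_1$ of three finite variables such that, for all $z\in[0,1]$, the distribution $\PP_z=(1-z)\PP_0+z\PP_1$ is compatible with the Triangle, and
\[
\PP_z\text{ is coin-induced}\iff z\in W.
\]
Consequently, there are fixed visible cardinalities for which no algorithm decides whether a compatible dyadic distribution is coin-induced. For those that are, the number of coins needed is not bounded by any computable function of the number of binary digits of the distribution.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem, every recursively enumerable set of integer tuples is a projection of the integer zeros of an integer polynomial~\cite{Davis}. Apply this to the pairs $(r_1,r_2)$ with $r_2>0$ and $r_1/r_2\in W$. We obtain a polynomial $E$ such that $z\in W$ if and only if
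\[
E(r_1,\ldots,r_m)=0\quad\text{and}\quad zr_2=r_1
\]
for some integers $r_1,\ldots,r_m$.

A rational number is an integer if and only if it is dyadic and has odd denominator. Lemma~\ref{lem:ellipse} expresses the first condition. For the second, we use an observation from Robinson's paper~\cite{Robinson}: $r$ has odd denominator if and only if $7r^2+2$ is a sum of three rational squares.\footnote{A positive rational is a sum of three rational squares exactly when its negative is not a $2$-adic square~\cite[Ch.~IV, Appendix]{Serre}. If $r$ has odd denominator, $-7r^2-2$ is $7$ modulo $8$ or $2$ modulo $4$. Otherwise, it is $r^2$ times a $2$-adic integer that is $1$ modulo $8$.}

Impose both conditions on each $r_i$, write each unknown in $[-4,4]$ as $8u-4$, clear denominators, and sum the squares of all the equations. This gives $F\in\Z[z,\mathbf r,\mathbf u]$ such that $z\in W$ exactly when $F$ vanishes for some rational $\mathbf r$ and some $\mathbf u$ with entries in $\D\cap[0,1]$. Lemma~\ref{lem:universal}, with $A=\D$, supplies the segment.

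For the last two claims, take $W$ undecidable. A computable bound on the number of coins would let an exhaustive search decide $W$.
\end{proof}

The theorem remains true if only the latent variables must be coins, while the visible variables may use arbitrary private randomness. Indeed, each label and each bit reported in Lemma~\ref{lem:hide} must, in a suitable world, equal a function of the other two reports. Those reports are independent of it given the latent values. Every causal model of $\PP^\gamma$ is therefore functional.

\begin{theorem}
\label{thm:dice}
Deciding whether a rational distribution compatible with the Triangle is uniformly induced, with the visible cardinalities as part of the input, is many-one equivalent to deciding whether an integer polynomial has a rational zero.
\end{theorem}

\begin{proof}
For one direction, apply Lemma~\ref{lem:universal} with $A=\Q$ and $z=0$ to a polynomial $F(\mathbf r)$. For the other, suppose $\PP$ has a $\Q$-model. Then $\PP$ is a rational convex combination of the rational vectors $\PP(\cdot\mid\lambda_\ell)$. Carath\'eodory's theorem over $\Q$ reduces each latent variable in turn to at most $|\Omega_\V|$ values. This leaves finitely many choices of response functions, each giving polynomial equations in nonnegative rationals. Write these unknowns as sums of four squares, combine equations by summing squares, and combine alternatives by multiplying.
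\end{proof}

By the negative solution of Hilbert's tenth problem over $\Q$ in~\cite{OpenAI}, it is thus undecidable whether Fraser's hierarchy ever returns an exact model of a given compatible rational distribution.

\subsection{Strictly Positive Distributions}

The preceding proofs use impossible events. These can be replaced by equality in Pearl's instrumental inequality~\cite{Pearl}. Form a structure $\G_9$ from the Triangle by adding, for each $v\in\{a,b,c\}$, binary visible variables $s_v,t_v$ with edges $s_v\to t_v\to v$, a latent parent $\sigma_v$ of $t_v$ and $v$, and a private latent parent of $s_v$. Enlarge the sample space of $v$ to $\{0,1\}\times\Omega_v$.

\begin{theorem}
\label{thm:positive}
There is a linear map $\PP\mapsto\tilde\PP$, with dyadic coefficients, that sends every distribution to a strictly positive distribution and has the following property. For every ring $\D\subseteq A\subseteq\R$, the distribution $\tilde\PP$ has an $A$-model in $\G_9$ if and only if $\PP$ has one in the Triangle. Hence Theorem~\ref{thm:coins} holds for $\G_9$ with every $\PP_z$ strictly positive.
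\end{theorem}

\begin{proof}
By \textit{noise} we mean a sample from a fixed strictly positive dyadic distribution on $\{0,1\}\times\Omega_v$ whose first bit is fair. Draw $x$ from $\PP$. Independently for each $v$, let $s_v$ be a fair bit and choose one of three modes:
\begin{itemize}
\item with probability $1/4$, set $t_v=s_v$ and prepare the reply $(1,x_v)$;
\item with probability $1/4$, set $t_v=1-s_v$ and prepare the reply $(0,x_v)$;
\item with probability $1/2$, set $t_v=1$ and prepare noise as the reply.
\end{itemize}
The variable $v$ outputs its reply if $t_v=1$, and noise otherwise. This defines a strictly positive $\tilde\PP$, and turns an $A$-model of $\PP$ into an $A$-model of $\tilde\PP$.

Conversely, take an $A$-model of $\tilde\PP$. In each world, let $t_v(s)$ be the response of $t_v$ to $s_v=s$, and let $(f_v,y_v)$ be the response of $v$ to $t_v=1$. The events $\{t_v(1)=1,f_v=1\}$ and $\{t_v(0)=1,f_v=0\}$ are disjoint. Their probabilities can be read from $\tilde\PP$ by conditioning on $s_v$, and both are $1/2$. One of them therefore occurs in every world, so
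\[
\big(t_v(1)-t_v(0)\big)f_v=1-t_v(0).
\]
Multiply by the indicator of $y_v=x_v$, take the product over the three $v$, and average. The left side becomes a signed sum of conditional probabilities of $\tilde\PP$ given $s_a,s_b,s_c$. It thus has the same value as in the process defining $\tilde\PP$, namely $4^{-3}\PP(x)$. The right side becomes the probability that $y=x$ and all $t_v(0)=0$.

The event $t_v(0)=0$ depends only on $\sigma_v$ and has probability $1/4$. Condition each $\sigma_v$ on this event, and absorb it into one of the Triangle parents of $v$. The responses $y_a,y_b,y_c$ then form an $A$-model of $\PP$.
\end{proof}

\section{A Complete Solution for Noisy Models}
\label{sec:noisy}

We now return to an arbitrary causal structure. By Section~\ref{sec:parameters}, noisy models account for all parameter vectors outside a set of lower dimension.

\subsection{Necessity and Sufficiency}

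In a uniform model, $Q[S](y)$ is the fraction of the joint values of $\lpa(S)$ for which every $v\in S$ responds to $y_{\vpa(v)}$ with $y_v$. The parameter vector therefore lies in the lattice
\begin{equation}
\Lambda_k=\{\theta\in\R^d : N_S\,\theta_{S,y}\in\Z\text{ for every index }(S,y)\},\qquad N_S=\prod_{\ell\in\lpa(S)}k_\ell.
\label{eq:lattice}
\end{equation}
Near a noisy model, this necessary condition is also sufficient.

\begin{theorem}
\label{thm:div}
For every causal structure $\G$ there is a constant $C$, depending only on the graph, with the following property. Let an $\eta$-noisy model have parameter vector $\theta$ and distribution $\PP$. Put $\delta=(\eta/|\Omega_\V|)^C$, and suppose that all $k_\ell\ge1/\delta$. Then every $\theta^*\in\Lambda_k$ with $\|\theta^*-\theta\|_\infty\le\delta$ is the parameter vector of a uniform model with cardinalities $k$. In particular,
\[
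\PP\in\U^{(k)}\iff\Psi(\PP)\in\Lambda_k .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

No relation between the different $k_\ell$ is required. Since $\Psi$ is defined over $\Q$, every rational noisy distribution is uniformly induced. The hypothesis cannot be weakened to $\PP>0$. Applying Theorem~\ref{thm:positive} to~\eqref{eq:example} gives a strictly positive, rational, compatible distribution that belongs to no $\U^{(k)}$.

For the Triangle, the Bell structure and other networks, the hypothesis has a geometric meaning.

\begin{lemma}
\label{lem:interior}
The set $\Theta^+$ lies in the interior of $\Theta$. If no edge of $\G$ joins two visible variables in the same component of $\V$, it equals the interior.
\end{lemma}

\begin{proof}
Let $K\to\infty$ in Theorem~\ref{thm:div}. Since $\Theta$ is closed, it contains the $\delta$-ball about $\theta$.

Under the extra hypothesis, every subset of an intrinsic set is reachable. Replace each $p_v$ by $(1-\varepsilon)p_v+\varepsilon/|\Omega_v|$. By~\eqref{eq:kernel} and Lemma~\ref{lem:param}, this sends $\theta_{S,y}$ to $(1-\varepsilon)^{|S|}\theta_{S,y}$, plus $\varepsilon$ times a polynomial in $\varepsilon$ and the parameters of proper subsets of $S$. The resulting triangular map $T_\varepsilon$ of $\R^d$ is invertible for $\varepsilon<1$, and $T_\varepsilon^{-1}\theta\to\theta$ as $\varepsilon\to0$. If $\theta$ is interior, then $T_\varepsilon^{-1}\theta\in\Theta$ for small $\varepsilon>0$. Hence $\theta\in T_\varepsilon\Theta\subseteq\Theta^+$.
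\end{proof}

In the Triangle, every nonempty set is intrinsic, and the parameters are marginal probabilities that form affine coordinates on the simplex. An interior point $\PP$ of the compatible set therefore belongs to $\U^{(K)}$, for large $K$, exactly when
\[
K^2\PP_a,\qquad K^2\PP_b,\qquad K^2\PP_c,\qquad K^3\PP_{abc}
\]
are integer-valued. In particular, if $\PP$ has an $\eta$-noisy model and its probabilities have $B$ binary digits, then $\max\{\lceil B/2\rceil,\lceil C\log_2(|\Omega_\V|/\eta)\rceil\}$ coins per latent variable suffice. Without noise, Theorem~\ref{thm:coins} excludes every computable bound.

\subsection{The Size and Convergence of the Hierarchy}

Each level of Fraser's hierarchy enumerates $\U^{(k)}$. We can now determine the length of this list.

\begin{theorem}
\label{thm:count}
For every causal structure and fixed visible cardinalities, $\vol\Theta>0$, and as $K=\min_\ell k_\ell\to\infty$,
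\[
|\U^{(k)}|=\big(\vol\Theta+o(1)\big)\prod_{S\text{ intrinsic}}N_S^{\,d_S}.
\]
\end{theorem}

\begin{proof}
Positivity of the volume, which is the dimension theorem of Evans~\cite{Evans18}, also follows from Lemma~\ref{lem:interior}. Each point of $\Lambda_k$ is the center of a cell of volume $\prod_SN_S^{-d_S}$ with sides at most $1/K$. Since $\U^{(k)}\subseteq\Phi(\Theta\cap\Lambda_k)$ and $\Theta$ is compact, the upper bound follows.

For the lower bound, let $Z\subseteq\Theta^+$ be compact. Cover it by finitely many open balls on which Theorem~\ref{thm:div} applies and $\Phi$ is strictly positive. For large $K$, every lattice point in these balls comes from a uniform model, and the cells of these points cover $Z$. Distinct points give distinct distributions by Lemma~\ref{lem:param}. Finally, $\vol Z$ can be arbitrarily close to $\vol\Theta^+=\vol\Theta$.
\end{proof}

For the binary Triangle, all seven $d_S$ equal one. The three singletons have $N_S=K^2$ and the other four sets have $N_S=K^3$, so $|\U^{(K)}|\sim(\vol\Theta)K^{18}$.

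\begin{theorem}
\label{thm:rate}
Let $\PP$ be noisy and $\theta=\Psi(\PP)$. For all sufficiently large $K$, the error $\varepsilon_k=\min_{\tilde\PP\in\U^{(k)}}\Delta(\PP,\tilde\PP)$ lies between two positive constant multiples of
\[
\max_{(S,y)}\frac{\operatorname{dist}(N_S\theta_{S,y},\Z)}{N_S},
\]
where the constants do not depend on $k$. If all $k_\ell=K$, and $m$ is the least value of $|\lpa(S)|$ over intrinsic sets $S$, then
\[
0<\limsup_{K\to\infty}K^m\varepsilon_k<\infty .
\]
\end{theorem}

\begin{proof}
The displayed maximum is the sup-norm distance from $\theta$ to $\Lambda_k$. For the upper bound, apply Theorem~\ref{thm:div} to a nearest lattice point and use that $\Phi$ is locally Lipschitz. In particular $\varepsilon_k\to0$. A best approximation $\tilde\PP$ therefore eventually lies in a neighborhood of $\PP$ on which $\Psi$ is Lipschitz. Since $\Psi(\tilde\PP)\in\Lambda_k$, the lower bound follows.

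For equal cardinalities, the maximum is at most $K^{-m}$. Choose an index with $|\lpa(S)|=m$. Noise ensures $0<\theta_{S,y}<1$, and so $\operatorname{dist}(K^m\theta_{S,y},\Z)$ does not tend to zero. For rational $\theta_{S,y}$, take $K\equiv1$ modulo its denominator. For irrational $\theta_{S,y}$, use Weyl's equidistribution theorem.
\end{proof}

Thus $m=2$ for the Triangle, and $m=n-1$ for the network in which every pair of $n$ variables has its own latent parent.

The order $1/K$ in~\cite{Fraser} is nevertheless sharp on the boundary. In the Triangle, take $\PP=\frac12[000]+\frac12[110]$, an odd $K$, and any $\tilde\PP\in\U^{(K)}$. Given $\lambda_\mu$, the variables $a,b$ are independent, so they disagree with probability at least $\min(p,1-p)$, where $p$ is the conditional mean of $a$. Hence $\tilde\PP_a(1)$ is within $\tilde\PP(a\ne b)$ of a multiple of $1/K$, and
\[
\frac1{2K}\le\big|\tilde\PP_a(1)-\tfrac12\big|+\tilde\PP(a\ne b)\le\Delta(\PP,\tilde\PP).
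\]

\section{Conclusion}
\label{sec:conclusion}

We asked which compatible distributions are obtained exactly by counting possible worlds. Section~\ref{sec:undecidable} showed that, with fair coins, the answer along a line segment in the Triangle can be any recursively enumerable set of dyadic points. Section~\ref{sec:noisy} showed that for noisy models of any causal structure, and large latent cardinalities, the answer is given by the lattice~\eqref{eq:lattice}.

Three questions remain. We do not know whether the coin problem is decidable for the binary Triangle. We have not obtained Theorem~\ref{thm:dice} with fixed visible cardinalities. Finally, we do not know whether every interior point of $\Theta$ has a noisy model when the extra hypothesis of Lemma~\ref{lem:interior} fails.

\begin{thebibliography}{99}
\small
\bibitem{AIK} B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography in $\mathrm{NC}^0$. \textit{SIAM J. Comput.} 36 (2006).
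\bibitem{BGKW} M. Ben-Or, S. Goldwasser, J. Kilian, and A. Wigderson. Multi-prover interactive proofs: how to remove intractability assumptions. \textit{Proc. STOC} (1988).
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \textit{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Boreiri} S. Boreiri, A. Girardin, B. Ulu, P. Lipka-Bartosik, N. Brunner, and P. Sekatski. Towards a minimal example of quantum nonlocality without inputs. \textit{Phys. Rev. A} 107 (2023).
\bibitem{CKMSW} D. Chistikov, S. Kiefer, I. Maru\v{s}i\'c, M. Shirmohammadi, and J. Worrell. Nonnegative matrix factorization requires irrationality. \textit{SIAM J. Appl. Algebra Geom.} 1 (2017).
\bibitem{Davis} M. Davis. Hilbert's tenth problem is unsolvable. \textit{Amer. Math. Monthly} 80 (1973).
\bibitem{Evans16} R. J. Evans. Graphs for margins of Bayesian networks. \textit{Scand. J. Stat.} 43 (2016). arXiv:1408.1809.
\bibitem{Evans18} R. J. Evans. Margins of discrete Bayesian networks. \textit{Ann. Statist.} 46 (2018). arXiv:1501.02103.
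\bibitem{ER} R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. \textit{Bernoulli} 25 (2019). arXiv:1511.06813.
\bibitem{Fraser} T. C. Fraser. A combinatorial solution to causal compatibility. \textit{J. Causal Inference} 8 (2020). arXiv:1902.07091.
\bibitem{Fritz} T. Fritz. Beyond Bell's theorem: correlation scenarios. \textit{New J. Phys.} 14 (2012).
\bibitem{JS} S. Janson and J. Spencer. Probabilistic construction of proportional graphs. \textit{Random Structures Algorithms} 3 (1992).
\bibitem{Khovanskii} A. G. Khovanskii. Newton polyhedron, Hilbert polynomial, and sums of finite sets. \textit{Funct. Anal. Appl.} 26 (1992).
\bibitem{NW} M. Navascu\'es and E. Wolfe. The inflation technique completely solves the causal compatibility problem. \textit{J. Causal Inference} 8 (2020). arXiv:1707.06476.
\bibitem{OpenAI} OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026).
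\bibitem{Pearl} J. Pearl. On the testability of causal models with latent and instrumental variables. \textit{Proc. UAI} (1995).
\bibitem{Robinson} J. Robinson. Definability and decision problems in arithmetic. \textit{J. Symbolic Logic} 14 (1949).
\bibitem{RRS} V. R\"odl, A. Ruci\'nski, and E. Szemer\'edi. A Dirac-type theorem for 3-uniform hypergraphs. \textit{Combin. Probab. Comput.} 15 (2006).
\bibitem{RGW} D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. \textit{Quantum Inf. Comput.} 18 (2018).
\bibitem{SSZ} A. Sah, M. Sawhney, and D. G. Zhu. Local limit theorem for joint subgraph counts. Preprint (2024).
\bibitem{Schein} H. Schein. Exact realization of edge and induced three-vertex subgraph counts. arXiv:2610.30166 (2026).
\bibitem{Serre} J.-P. Serre. \textit{A Course in Arithmetic}. Springer, 1973.
\bibitem{Shitov} Y. Shitov. A universality theorem for nonnegative matrix factorizations. arXiv:1606.09068 (2016).
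\bibitem{Sun} Z.-W. Sun. 27 unknowns for Hilbert's tenth problem over the rationals. arXiv:2610.20691 (2026).
\bibitem{TP} J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. \textit{Proc. UAI} (2002).
\bibitem{UZAS} Y. Uchibori, A. Zheng, A. Anshu, and J. Sikora. Randomness compression in communication networks. arXiv:2603.13197 (2026).
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:div}}
\label{app:proof}

The proof follows the absorption method of combinatorics~\cite{RRS}. We reserve some latent values, round the model, and use the reserved values to correct the rounding error exactly. The corrections replace private coins by parity constraints along a tree. They are integral counterparts of the infinitesimal perturbations in Evans's proof of the dimension theorem~\cite{Evans18}.

\subsection{Switches}

For each index $\alpha=(S,y)$, list $\lpa(S)=\{\ell_1,\ldots,\ell_r\}$ and create $r$ \term{switches} $j=(\alpha,1),\ldots,(\alpha,r)$. Write $S_j=S$, and let $J\le dL$ be the total number of switches. Fix a spanning tree of $S$ for the adjacency relation. Assign each tree edge to a common latent parent of its endpoints, and let $E_{\ell,j}$ be the set of edges assigned to $\ell$. Also assign each $\ell\in\lpa(S)$ to one of its children in $S$.

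For $v\in S$, put $\bar y_v=0$ if $y_v\neq0$, and $\bar y_v=1$ otherwise. Define two responses of $v$ to its visible parents. The response $f^0_{j,v}$ outputs $y_v$ on input $y_{\vpa(v)}$, and $\bar y_v$ on every other input. The response $f^1_{j,v}$ always outputs $\bar y_v$. For $v\notin S$, let both responses be constantly $0$. Viewing responses as conditional distributions, let $\pi_{j,v}$ be the average of the two. For $v\in S$, their difference is
\[
D_{j,v}(x)=\mathbf 1[x_{\vpa(v)}=y_{\vpa(v)}]\,\big(\mathbf 1[x_v=y_v]-\mathbf 1[x_v=\bar y_v]\big).
\]
For every index $(S,y')$ with the same set $S$,
\begin{equation}
\prod_{v\in S}D_{j,v}(y')=\mathbf 1[y'=y].
\label{eq:delta}
\end{equation}
Indeed, a nonzero product forces $y'=y$ on $\vpa(S)$. For $h\in H(S)$ we have $y'_h\ne0=\bar y_h$, so it also forces $y'_h=y_h$.

\subsection{Reserving Latent Values}

By Section~\ref{sec:parameters}, we may assume that each latent variable of the noisy model has at most $d+1$ values. Since $p_v\ge\eta$, there are conditional distributions $p'_v$ with
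\[
p_v=\frac\eta J\sum_j\pi_{j,v}+(1-\eta)p'_v.
\]
Give each $v$ an independent uniform number $U_v\in[0,1)$ and a fair coin $\beta_v$. Divide $[0,\eta)$ into $J$ equal intervals $I_j$. If $U_v\in I_j$, the variable $v$ applies $f^{\beta_v}_{j,v}$. Otherwise it uses $U_v$ to sample from $p'_v$ by inverse sampling. Only the cell of $U_v$ in a partition by at most $J+|\Omega_\V|(d+1)^L$ thresholds matters.

Choose a latent parent of $v$ as its \term{host}, and append the cell of $U_v$ to the value of the host. Call the enlarged latent values \term{types}. For $\ell\in\lpa(S_j)$, consider the type made of the most likely original value of $\ell$ and the cell $I_j$ for every variable it hosts. This type has probability at least $(\eta/J)^n/(d+1)$. Split off from it a copy $*_j$ of probability
\[
\gamma=\frac{(\eta/J)^n}{2J(d+1)}.
\]
This is possible for all $j$ simultaneously. The remaining types are called ordinary.

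Finally, append $n$ independent fair bits to each latent variable, one for each visible variable, and let $v$ read $\beta_v$ from its host. A type together with these bits is an \term{extended value}. Let $T$ be the largest number of extended values of any latent variable.

Say that $j$ \term{claims} $v$ if $v\in S_j$ and every latent parent of $v$ has type $*_j$. At most one switch claims a given variable. Let a claimed variable ignore its hosted coin and use the conditional distribution $\pi_{j,v}$. This leaves $\theta$ unchanged, because the hosted coin is independent of the types and is read by no other variable. Denote the resulting conditional distributions by $p_v^0$. They have the following property.
\begin{quote}
$(\dagger)$ The conditional distribution $p^0_v$ depends on the latent variables only through their types and the hosted coin of $v$. If the host has type $*_j$ and $v\notin S_j$, it does not depend on that coin.
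\end{quote}

\subsection{Rounding}

Assume $\gamma K\ge2^n$. For $\ell\in\lpa(S_j)$, let $m_{\ell,j}$ be the largest odd integer not exceeding $\gamma k_\ell2^{-|E_{\ell,j}|}$. It is at least a third of that number. Form the \term{block}
\[
B_{\ell,j}=\{1,\ldots,m_{\ell,j}\}\times\F_2^{E_{\ell,j}}.
\]
The new sample space of $\ell$ consists of its blocks and enough further points to have size $k_\ell$. It carries the uniform distribution.

Assign an extended value to each point. The point $(i,\tau)\in B_{\ell,j}$ receives type $*_j$, and its $n$ coins are the last $n$ binary digits of $i$. Thus extended values do not depend on $\tau$. Distribute the points outside the blocks among the ordinary extended values, so that a value of probability $w$ receives at least $\lfloor wk_\ell\rfloor$ points. There are enough points because $|B_{\ell,j}|\le\gamma k_\ell$.

Since $|E_{\ell,j}|\le n-1$, every extended value of probability $w$, ordinary or not, receives at least $wk_\ell-2^n$ points. Each latent distribution has therefore moved by at most $2^nT/K$ in total variation. With the conditional distributions $p^0_v$, the new model has a parameter vector $\theta^0$ satisfying
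\begin{equation}
\|\theta^0-\theta\|_\infty\le2^nTL/K.
\label{eq:round}
\end{equation}
Its latent variables are uniform, and only claimed variables still respond at random.

\subsection{Replacing Coins by Parities}

A \term{setting} of a switch $j$ consists of odd integers $b_{\ell,j}$ with $|b_{\ell,j}|\le m_{\ell,j}$, one for each $\ell\in\lpa(S_j)$. Given a setting, choose functions $\phi_{\ell,j}:\{1,\ldots,m_{\ell,j}\}\to\F_2$ with $\sum_i(-1)^{\phi_{\ell,j}(i)}=b_{\ell,j}$, and put
\[
t_j=\frac1{2N_{S_j}}\prod_{\ell\in\lpa(S_j)}b_{\ell,j}.
\]
When $j$ claims $v$, each latent parent $\ell$ of $v$ takes a value in $B_{\ell,j}$. The variable $v$ then sees its first coordinate $i_\ell$, and sees the bit $\tau_e$ of every tree edge $e$ at $v$. Let it apply $f^{\beta_v}_{j,v}$ with
\[
\beta_v=\sum_{e\ni v}\tau_e+\sum_{\ell\text{ assigned to }v}\phi_{\ell,j}(i_\ell)\pmod 2.
\]
Every choice of settings now defines a uniform functional model with cardinalities $k$.

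\begin{lemma}
\label{lem:triangular}
The parameter of this model at $\alpha=(S,y)$ is
\[
\theta^0_\alpha+\sum_{i=1}^{|\lpa(S)|}t_{(\alpha,i)}+R_\alpha,
\]
where $R_\alpha$ depends only on the $t_j$ with $S_j\subsetneq S$, and $|R_\alpha|\le\prod_{j:\,S_j\subsetneq S}(1+|t_j|)-1$.
\end{lemma}

\begin{proof}
The conditional distribution of $v$ is now
\[
p_v^0+\sum_{j:\,v\in S_j}\tfrac12\,\mathbf 1[j\text{ claims }v]\,(-1)^{\beta_v}D_{j,v}.
\]
Expand the product over $v\in S$ in~\eqref{eq:kernel}. A term is described by disjoint sets $A_j\subseteq S\cap S_j$, where $A_j$ contains the variables that contribute the summand $j$.

Suppose that $\emptyset\ne A_j\ne S_j$ for some $j$. Some edge $e$ of the tree of $j$ then has exactly one endpoint in $A_j$. Wherever the term is nonzero, the latent variable carrying $e$ lies in its block for $j$. Flipping $\tau_e$ reverses the sign of the term and changes nothing else in it. The term therefore averages to zero.

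Every other term is described by a set $\mathcal J$ of switches, with $A_j=S_j\subseteq S$ for $j\in\mathcal J$ and $A_j=\emptyset$ otherwise. The indicators require every $\ell\in\lpa(S_j)$ to lie in $B_{\ell,j}$. The term thus vanishes unless the sets $\lpa(S_j)$, for $j\in\mathcal J$, are disjoint. Edge bits cancel in pairs, so switch $j$ contributes the sign $\prod_\ell(-1)^{\phi_{\ell,j}(i_\ell)}$. By $(\dagger)$, the remaining factors $p_v^0$ do not depend on the positions within these blocks. Summing over the positions, which include $|S_j|-1$ edge bits for each $j$, shows that the term averages to
\[
\Gamma\prod_{j\in\mathcal J}\Big(t_j\prod_{v\in S_j}D_{j,v}(y)\Big).
\]
Here $\Gamma\in[0,1]$ is the average of the remaining factors over the other latent variables. It does not depend on the settings.

The empty $\mathcal J$ gives $\theta^0_\alpha$. If some $j\in\mathcal J$ has $S_j=S$, then $\mathcal J=\{j\}$ and $\Gamma=1$. By~\eqref{eq:delta}, these terms sum to $\sum_it_{(\alpha,i)}$. The remaining terms form $R_\alpha$, and each has absolute value at most $\prod_{j\in\mathcal J}|t_j|$.
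\end{proof}

\subsection{Setting the Switches}

We need one elementary fact. Let $m_1,\ldots,m_r$ be positive odd integers, and put $M_i=m_1\cdots m_i$ and $M_0=1$. Every integer $Z\equiv r\pmod 2$ with $|Z|\le M_r$ can be written as
\begin{equation}
Z=\sum_{i=1}^rb_iM_{i-1},\qquad b_i\text{ odd},\quad |b_i|\le m_i,\qquad \sum_{i=1}^r|b_i|M_{i-1}\le|Z|+rM_{r-1}.
\label{eq:radix}
\end{equation}
For $r=1$, take $b_1=Z$. Otherwise let $b_r$ be an odd integer in $[-m_r,m_r]$ nearest to $Z/M_{r-1}$. The remainder has the parity of $r-1$ and absolute value at most $M_{r-1}$, so induction applies. The last summand has absolute value at most $|Z|+M_{r-1}$, and each other summand at most $M_{r-1}$.

Put
\[
\varepsilon=\delta+(2^nT+1)L/K,\qquad \kappa=2^{-n}(\gamma/3)^L.
\]
The quantities $d$, $J$, $T$ and $1/\gamma$ are bounded by powers of $|\Omega_\V|/\eta\ge4$, with exponents depending only on the graph. Since $1/K\le\delta$, a large enough $C$ ensures that $\gamma K\ge2^n$ and $(1+2d)^n\varepsilon\le\kappa$.

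We set the switches in order of increasing $|S_j|$. Let $\sigma_s=\sum_{|S_j|\le s}|t_j|$. We show by induction that all parameters with $|S|\le s$ can be made equal to those of $\theta^*$, with
\begin{equation}
\varepsilon+2\sigma_s\le(1+2d)^s\varepsilon.
\label{eq:induction}
\end{equation}
The case $s=0$ is trivial. By Lemma~\ref{lem:triangular}, later settings do not disturb parameters that have already been corrected.

Let $\alpha=(S,y)$ with $|S|=s$ and $\lpa(S)=\{\ell_1,\ldots,\ell_r\}$. The number $R_\alpha$ is already determined. As $\sigma_{s-1}\le1$, it satisfies $|R_\alpha|\le\exp(\sigma_{s-1})-1\le2\sigma_{s-1}$. By~\eqref{eq:round}, the required correction $u=\theta^*_\alpha-\theta^0_\alpha-R_\alpha$ obeys
\[
|u|+L/K\le\varepsilon+2\sigma_{s-1}\le\kappa.
\]
The $r$ switches of $\alpha$ share the same numbers $m_i=m_{\ell_i,j}$, and
\[
M_r\ge N_S(\gamma/3)^r2^{-(s-1)}\ge2N_S\kappa.
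\]
Thus $Z=2N_Su$ satisfies $|Z|\le M_r$.

To find the parity of $Z$, temporarily set every $b_{\ell,j}$ not yet chosen to $1$. The resulting model is uniform, so its parameter $\theta^0_\alpha+R_\alpha+r/(2N_S)$ is a multiple of $1/N_S$. So is $\theta^*_\alpha$, by hypothesis. Hence $Z$ is an integer congruent to $r$ modulo two.

Apply~\eqref{eq:radix}, and give the switch $(\alpha,i)$ the setting
\[
(m_1,\ldots,m_{i-1},b_i,1,\ldots,1).
\]
Then $\sum_it_{(\alpha,i)}=u$, so the parameter at $\alpha$ equals $\theta^*_\alpha$. Since $M_{r-1}\le N_S/K$, we also have $\sum_i|t_{(\alpha,i)}|\le|u|+L/K$. There are at most $d$ indices with $|S|=s$, so
\[
\sigma_s\le\sigma_{s-1}+d(\varepsilon+2\sigma_{s-1}),
\]
which gives~\eqref{eq:induction}.

After stage $n$, we have a uniform model with cardinalities $k$ and parameter vector $\theta^*$. For the last assertion of the theorem, note that $\PP>0$, so $\theta=\Psi(\PP)$ is the parameter vector of every model of $\PP$. Necessity then follows from~\eqref{eq:lattice}, and sufficiency by taking $\theta^*=\theta$. \qed

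\end{document}
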